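# Instance-Optimal Revenue Guarantees on Every Time Window in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which each arm is promised a minimum revenue per round, aggregated over contexts. We measure compliance by the *shortfall*: the largest amount by which an arm's realized revenue falls below its promise on any time window. We characterize the optimal trade-off between regret and shortfall on every strictly feasible instance with bounded noisy rewards, for arbitrary context spaces and without non-degeneracy. The trade-off is governed by one integral of the diameters of the sets of near-optimal dual prices. Our upper and lower bounds agree up to a factor $\log\log T$, and up to constants when these diameters follow a power law. The lower bound holds even for policies that know the instance.

The upper bound comes from a new price rule, whose step size at a given price level decreases with the number of past crossings of that level. The rule solves no linear program and needs neither the context distribution nor the geometry of the instance. It can be combined with any learner of price-weighted rewards, whose regret enters additively. On finite non-degenerate instances, regret and shortfall are both $O(\log^2T)$. For linear rewards under margin and quadratic growth conditions, both are $\tilde O(T^{1/3})$, and this exponent is optimal.

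## 1 Introduction

A platform that serves content from several providers often promises each of them a minimum revenue. Ben Yahmed, El Ferchichi, Abeille and Perchet [1] model this as a contextual bandit in which arm $k$ must earn $\lambda_k$ per round, summed over contexts. They point out that meeting the promise over the whole horizon is not enough, because compliance may be monitored on sliding windows. They therefore charge the learner for every round in which its *expected* revenue is too low. Under this criterion, either regret or violation can be made polylogarithmic, but their sum is of order at least $\sqrt T$ in a local minimax sense.

A monitor, however, sees only *realized* revenue. We study the monitoring problem directly, and ask for the smallest $S$ such that

$$\text{revenue of arm }k\text{ during }I\ \ge\ \lambda_k|I|-S\qquad\text{for every arm }k\text{ and every time window }I,$$

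at a given level of regret. The answer depends on the instance. The best common bound on regret and $S$ ranges from $\log T$ to $\sqrt T$, and a single price rule attains it throughout this range.

### 1.1 Related Work

Per-arm revenue guarantees were studied without contexts in [2, 3] and with contexts in [1]. For general stochastic constraints, [4, 5, 6] obtain $\tilde O(\sqrt T)$ bounds on both regret and violation. On non-degenerate problems, [1, 7, 8] make one of the two polylogarithmic while the other remains of order $\sqrt T$. In the recent work [8], the $\sqrt T$ bound concerns the signed expected violation at the horizon, a weaker criterion than ours.

Logarithmic regret is known for non-contextual knapsack problems, through algorithms that identify an optimal basis of a non-degenerate linear program [9, 10]. In particular, [10] controls realized budgets by feedback. The window constraints of [11] are known constraints on the actions, so they involve no noise.

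The shortfall is the peak length of a virtual queue, which links our question to utility–delay trade-offs. Berry and Gallager [12] proved a square-root law for smooth problems. Neely [13] and Huang and Neely [14] obtained square-root and logarithmic trade-offs for smooth and polyhedral networks. Ata, Harrison and Shepp [15] solved a one-dimensional Brownian control problem by an integral related to ours. These works concern long-run averages with known action outcomes.

In online linear programming, Gao et al. [16] obtain $\tilde O(T^{(q-1)/(2q-1)})$ regret and terminal violation when the dual function grows with exponent $q$. Their method sees outcomes before acting and is tuned to the growth condition. We recover this exponent without such tuning, for all windows at once, and show that it is optimal for our criterion.

We borrow three ideas. Running a contextual learner on price-weighted rewards is the approach of [4]. Shrinking a step size when the iterates oscillate goes back to Kesten [17], whose rule uses one global counter where ours keeps a counter for each price level. Our lower bound is a drift argument in the tradition of [12, 13].

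### 1.2 Challenges and Contributions

A price rule must move quickly to reach the optimal prices and slowly once it is near them. With a fixed step size $\xi$, the usual analysis charges $1/\xi$ for the first task and $\xi T$ for the second, which gives $\sqrt T$. To do better, the rule must slow down in the right place and at the right scale, and both are unknown. Our contributions are as follows.

1. **An adaptive price rule.** The algorithm CROP satisfies an instance-dependent bound on every strictly feasible instance, with the cost of learning entering additively (Theorem 1).
2. **Polylogarithmic regret and violation together.** On finite non-degenerate instances, one UCB learner per context, coordinated only through $K$ prices, has $O(\log^2T)$ regret and shortfall (Theorem 2). A primal–dual method can thus exploit the structure that [1, 8] exploit by solving linear programs.
3. **A lower bound on each instance.** No policy, even one designed for the instance, improves on the instance-dependent term by more than a factor $O(\log\log T)$ (Theorem 3). Moreover, when a constraint has a positive price, any policy with the guarantees of [1] has shortfall $\tilde\Omega(\sqrt T)$ (Theorem 4).

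## 2 Problem Statement

**Notations.** We write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms, $\mathbf e_k$ for the $k$-th basis vector of $\mathbb R^K$, and $x_+=\max(x,0)$. Conditional expectation given the history before round $t$ is denoted by $\mathbb E_t$.

### 2.1 Setting

There are $K\ge2$ arms. Contexts $c_t$ are i.i.d. with an unknown law $P$ on a measurable space $\mathcal C$. An *allocation* $w$ is a measurable map from contexts to distributions over arms.

In round $t$, the learner chooses $w_t$ from the history, observes $c_t$, draws $k_t\sim w_t(c_t)$, and receives a reward $r_t$. Given $(k_t,c_t)$, the reward is drawn independently of the past, with unknown mean $\mu_{k_t}(c_t)$. The revenue vector of the round is $Y_t=r_t\mathbf e_{k_t}$.

**Planning Problem.** Let $g_k(w)=\mathbb E_{c\sim P}[\mu_k(c)w_k(c)]$ and $f(w)=\sum_kg_k(w)$. For known thresholds $\lambda\ge0$, the benchmark is that of [1]:

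$$f^\star=\sup\{f(w):g(w)\ge\lambda\}.$$

**Learning Problem.**

**Definition 1.** The regret and the shortfall are

$$\mathrm{Reg}_T=Tf^\star-\mathbb E\sum_{t=1}^Tr_t,\qquad S_T=\max_k\ \max_{0\le s\le t\le T}\ \sum_{i=s+1}^t(\lambda_k-Y_{i,k}).$$

Put $y_t=\lambda-Y_t$, and define the backlog coordinatewise by $Q_1=0$ and $Q_{t+1}=(Q_t+y_t)_+$. Unrolling this recursion gives $S_T=\max_{t\le T+1}|Q_t|_\infty$. We write

$$Q_{t+1}-Q_t=y_t+z_t,$$

where $z_t\ge0$ is surplus revenue that repays no backlog.

### 2.2 Assumptions

**Assumption 1 (Bounded rewards).** Rewards lie in $[0,1]$.

**Assumption 2 (Strict feasibility).** For a known $\gamma\in(0,1]$, some allocation $w^\circ$ satisfies $g_k(w^\circ)\ge\lambda_k+\gamma$ for all $k$.

These two assumptions hold throughout. They imply $|y_t|_\infty\le1$ and $|y_t|_1\le2$. The allocation $w^\circ$ need not be known. The next assumption is used only for lower bounds.

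**Assumption 3 (Noise).** We have $\lambda_{\min}:=\min_k\lambda_k>0$, and for every arm and context the reward is zero with probability at least $\zeta>0$.

For example, Bernoulli rewards with means at most $1-\zeta$ satisfy the noise condition.

## 3 Dual Geometry and Complexity Characterization

For prices $\beta\in\mathbb R_+^K$, define

$$D(\beta)=\sup_w\{f(w)+\beta\cdot(g(w)-\lambda)\}=\mathbb E_c\max_k(1+\beta_k)\mu_k(c)-\beta\cdot\lambda,$$

and let $d(\beta)=D(\beta)-f^\star$. The function $d$ is convex. By Slater's theorem, applied to the convex set of vectors $g(w)$, its minimum is zero and is attained. Fix a minimizer $\alpha$.

**Definition 2 (Complexity).** For $\varepsilon,p\in(0,1]$, let $\rho(\varepsilon)$ be the $\ell_\infty$-diameter of $\{\beta\ge0:d(\beta)\le\varepsilon\}$, and set

$$B(p)=\int_p^1\frac{\rho(\varepsilon)}{\varepsilon^2}\,d\varepsilon,\qquad\Gamma_T=\inf_{0<p\le1}\{Tp+B(p)\}.$$

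We will show that $B(p)$ is essentially the shortfall one must accept in order to lose only $p$ per round.

For an allocation $w$ with $x=g(w)-\lambda$, define the nonnegative quantities

$$e(\beta,w)=D(\beta)-f(w)-\beta\cdot x,\qquad\Lambda(w)=e(\alpha,w).$$

The first is the regret of $w$ for the weighted rewards $(1+\beta_k)\mu_k$.

**Lemma 1.** We have $d(\beta)\ge\gamma|\beta|_1-1$, $|\alpha|_1\le1/\gamma$, and $\varepsilon\le\rho(\varepsilon)\le2/\gamma$. Moreover,

$$f^\star-f(w)=\Lambda(w)+\alpha\cdot x,\qquad(\beta-\alpha)\cdot x=\Lambda(w)+d(\beta)-e(\beta,w).\tag{1}$$

*Proof.* Taking $w=w^\circ$ in the definition of $D$ gives the first bound. The upper bounds on $|\alpha|_1$ and $\rho$ follow from it. Since $g_k-\lambda_k\le1$, we have $d(\alpha+\varepsilon\mathbf e_k)\le\varepsilon$, so $\rho(\varepsilon)\ge\varepsilon$. The identities follow from $D(\alpha)=f^\star$. ∎

In particular, $\Gamma_T\ge1+\log T$. Also, by (1), the expected regret on any fixed window is at least $-\mathbb ES_T/\gamma$. It is therefore at most $\mathrm{Reg}_T+2\mathbb ES_T/\gamma$, so our two metrics control performance on every window as well.

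The main regimes are listed below, for small $\varepsilon$ and $p$.

| Geometry | $\rho(\varepsilon)$ | $B(p)$ | $\Gamma_T$ |
|---|---|---|---|
| Finite $\mathcal C$, unique optimal prices | $\varepsilon$ | $\log(1/p)$ | $\log T$ |
| Quadratic growth of $d$ | $\varepsilon^{1/2}$ | $p^{-1/2}$ | $T^{1/3}$ |
| Growth of order $q>1$ | $\varepsilon^{1/q}$ | $p^{1/q-1}$ | $T^{(q-1)/(2q-1)}$ |
| Several optimal price vectors | $1$ | $1/p$ | $T^{1/2}$ |

**Example.** Let $c$ be uniform on $[0,1]$, with Bernoulli rewards, $\mu_1=1/4$, $\mu_2(c)=c/2$ and $\lambda=(3/16,1/16)$. Then $d(\beta_1,0)=(\beta_1-\frac12)^2/16$ for $\beta_1\le1$. Arm 2 has slack $3/64$ at the optimum, so $d(\beta)\ge3\beta_2/64$. Hence $\rho(\varepsilon)\asymp\sqrt\varepsilon$.

## 4 Algorithms

**Price rule.** Each arm's backlog is stored along its price axis. The $j$-th upward passage through $[s,s+ds]$ absorbs $\eta j\,ds$ units of backlog, and the next downward passage releases the same amount. The price therefore moves slowly through levels that it has visited often.

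> **CROP: Crossing-Reinforced Online Pricing**
>
> **Inputs:** $\lambda$, $\gamma$, a parameter $\eta\in(0,\gamma]$, and a base learner. Set $A=2/\gamma$.
>
> Each arm has a price $b=0$, an overflow $o=0$, and a counter function $J\equiv0$ on $[0,A]$.
>
> **In round $t$:** Give the current price vector $\beta_t$ to the base learner, play its allocation $w_t$, and pass it the observation. Then update each arm $k$, with $y=\lambda_k-Y_{t,k}$:
>
> - If $y\ge0$, let $b'$ be the largest point of $[b,A]$ with $\eta\int_b^{b'}(J+1)\le y$. Add the unused part of $y$ to $o$, and add $1$ to $J$ on $(b,b']$.
> - If $y<0$, subtract $\min(o,|y|)$ from $o$, and let $y'$ be the rest of $|y|$. Let $b'$ be the smallest point of $[0,b]$ with $\eta\int_{b'}^bJ\le y'$. Discard the unused part of $y'$.
> - Set $b\leftarrow b'$.

Each counter is piecewise constant and gains at most one breakpoint per round. If $w^\circ$ is known, the *guarded* version of CROP plays $w^\circ$, and skips the base learner, whenever some price equals $A$.

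**Base learners.** The base learner faces an unconstrained problem. Its regret is

$$\mathcal E_T=\mathbb E\sum_te(\beta_t,w_t),$$

summed over the rounds $t\le T$ in which it acts. A learner that knows $\mu$ achieves $\mathcal E_T=0$ without knowing $P$. Standard methods give the following bounds (Appendix E).

**Proposition 1.**

(i) Suppose that $[0,1]$-valued estimates $U_t$, computed from the history, satisfy $U_t\ge\mu$ for all $t\le T$ with probability at least $1-1/T$. Suppose also that $\mathbb E\sum_t(U_{t,k_t}(c_t)-\mu_{k_t}(c_t))^2\le\mathcal D$, where $\mathcal D\ge1$. Then playing $\arg\max_k(1+\beta_{t,k})U_{t,k}(c_t)$ gives $\mathcal E_T=O(A\sqrt{T\mathcal D})$.

(ii) Assume in addition a margin condition: for all $\beta\in[0,A]^K$ and $s>0$, the probability that some weighted mean $(1+\beta_k)\mu_k(c)$ trails the largest one by an amount in $(0,s]$ is at most $C_0s$. Then $\mathcal E_T=O(T^{1/3}\mathcal D^{2/3})$, with a constant depending on $A$ and $C_0$.

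(iii) If $\mu$ belongs to a known finite class $\mathcal F$, then SquareCB [18] applied to weighted predictions gives $\mathcal E_T=O(A\sqrt{KT\log(2|\mathcal F|)})$.

For linear models with bounded features and parameters, the confidence sets of [19] give $\mathcal D$ polylogarithmic in $T$.

For finite $\mathcal C$ we use **lazy UCB**. Let $\ell=\log(K|\mathcal C|T)$. If an arm–context pair has $n\ge1$ samples, let $\bar n$ be the largest power of two not exceeding $n$. The pair's estimate $U$ is the mean of its first $\bar n$ samples plus $\sqrt{\ell/\bar n}$, capped at $1$. Unsampled pairs have $U=1$. Arms are chosen as in (i), which applies with $\mathcal D=O(K|\mathcal C|\ell^2)$.

## 5 Main results

### 5.1 Algorithm guarantees

**Theorem 1 (Every instance).** Let

$$\Gamma_T(\eta)=\inf_{0<p\le1}\Big\{Tp+\frac K\eta\big(B(p)+A\big)\Big\}.$$

There is a universal constant $C$ such that, for every $T$, CROP satisfies

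$$\mathrm{Reg}_T\le\mathcal E_T+5\Gamma_T(\eta),\qquad\mathbb ES_T\le C\big(\mathcal E_T+\Gamma_T(\eta)\big).$$

The guarded version satisfies the same bounds, and also

$$\mathbb ES_T\le C\eta\big(\mathcal E_T+\Gamma_T(\eta)\big)+\frac C\gamma\log(KT).$$

**Theorem 2 (Finite non-degenerate instances).** Let $\mathcal C$ be finite, with every context having positive probability. Suppose that the planning linear program has an optimal basis whose basic variables and non-basic reduced costs are all nonzero. Then CROP with $\eta=\gamma$ and lazy UCB satisfies

$$\mathrm{Reg}_T\le C\log^2T,\qquad\mathbb ES_T\le C\log^2T\qquad(T\ge2),$$

where $C$ depends on the instance and on $\gamma$.

**Discussion.** Since $B(p)\le2/(\gamma p)$, the choice $\eta=\gamma$ always gives regret and shortfall $O(\mathcal E_T+\sqrt{KT}/\gamma+K/\gamma^2)$. Without retuning, the same choice gives $O(\mathcal E_T+\Gamma_T)$ for fixed $K$ and $\gamma$. For linear rewards with the margin condition and $\rho(\varepsilon)\asymp\sqrt\varepsilon$, as in the Example, both metrics are $\tilde O(T^{1/3})$.

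Theorem 2 does not follow from Theorem 1. Optimal prices create ties between arms, so $\mathcal E_T$ need not be polylogarithmic. The proof shows that the prices absorb small estimation errors. The proofs of both theorems are in Appendices A to C.

### 5.2 Lower Bound

**Theorem 3 (Every instance, every policy).** Under Assumption 3, there are $c,T_0>0$, depending only on $K,\gamma,\lambda_{\min},\zeta$, with the following property. Let $T\ge T_0$ and $p\in(0,1]$. Consider any policy, possibly depending on the instance, with $\mathrm{Reg}_T\le Tp$ and $\mathbb ES_T\le Tp$. Then

$$\mathbb ES_T\ge c\log T\qquad\text{and}\qquad\mathbb ES_T\ge c\sup_{p\le\varepsilon\le1}\frac{\rho(\varepsilon)}{\varepsilon}\Big(1+\log\frac\varepsilon p\Big).\tag{2}$$

In particular, $\mathbb ES_T\ge cB(p)/\log\log T$.

**Corollary 1 (Instance optimality).** Let $\mathrm{OPT}_T$ be the infimum of $\max(\mathrm{Reg}_T,\mathbb ES_T)$ over all policies that know the instance. Under Assumption 3 and for $T\ge T_0$,

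$$\frac{c\,\Gamma_T}{\log\log T}\le\mathrm{OPT}_T\le C\,\Gamma_T.$$

Moreover, CROP with $\eta=\gamma$ satisfies

$$\max(\mathrm{Reg}_T,\mathbb ES_T)\le C\big(\mathcal E_T+\mathrm{OPT}_T\log\log T\big).$$

The constants depend only on $K,\gamma,\lambda_{\min},\zeta$. If $\rho(\varepsilon)\asymp\varepsilon^a$ for some $a\in[0,1]$, the factors $\log\log T$ can be removed, with constants that also depend on this power law.

*Proof.* Theorem 1 with $\eta=\gamma$ bounds both metrics by $C(\mathcal E_T+\Gamma_T)$, and $\mathcal E_T=0$ for an informed learner. Conversely, given any policy, apply Theorem 3 with $Tp=\max(\mathrm{Reg}_T,\mathbb ES_T)$. This gives $\Gamma_T\le Tp+B(p)\le CTp\log\log T$. For a power law, use (2) with $\varepsilon=p$ if $a<1$, and with $\varepsilon=1$ if $a=1$. ∎

**Discussion.** The bounds also match when the shortfall is required to be much smaller than the regret. Fix $p$ such that $Tp\ge B(p)+A$ and the base learner guarantees $\mathcal E_T\le Tp$. Guarded CROP with $\eta=\gamma(B(p)+A)/(Tp)$ has regret $O(Tp)$ and shortfall $O(B(p)+\log T)$. By Theorem 3, this shortfall is optimal up to a factor $O(\log\log T)$.

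Theorem 2 does not contradict the $\sqrt T$ lower bound of [1], which concerns the round-wise metrics

$$\mathcal R_T=\sum_t(f^\star-f(w_t))_+,\qquad\mathcal V_T=\sum_{t,k}(\lambda_k-g_k(w_t))_+.$$

In fact, the two notions of stability are incompatible.

**Theorem 4 (Stable allocations give unstable revenue).** Suppose that Assumption 3 holds and $\alpha\ne0$. There is an instance-dependent $c>0$ such that, for $T\ge T_0$, every policy satisfies

$$\mathbb ES_T\cdot\mathbb E[S_T+\mathcal R_T+\mathcal V_T]\ge cT.$$

Thus every policy with $\mathbb E[\mathcal R_T+\mathcal V_T]=\tilde O(\sqrt T)$, the guarantee stated for OLP and OPLP in [1], has shortfall $\tilde\Omega(\sqrt T)$. To keep realized revenue stable, the allocation must respond to the noise. Theorems 3 and 4 are proved in Appendix D.

## 6 Limitations and Future Work

We assume bounded rewards, whereas [1] allows sub-Gaussian ones, and we need a lower bound on the feasibility margin. Shortfalls far below the regret are obtained only with a known strictly feasible allocation.

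Two gaps remain. One is the factor $\log\log T$ for irregular $\rho$. The other is the factor $\log T$ between Theorem 2 and the lower bound. We also do not claim that the learning term $\mathcal E_T$ is optimal on each instance.

## Conclusion

The cost of honoring revenue guarantees on all windows is determined by the size of the sets of near-optimal prices, and counting level crossings is enough to adapt to this geometry. The proof of Theorem 1 uses only duality and boundedness. After rescaling, it therefore applies to general packing and covering constraints with bounded signals and a strictly feasible allocation.

# Appendices

Throughout, $x_t=g(w_t)-\lambda=-\mathbb E_ty_t$ and $\Lambda_t=\Lambda(w_t)$.

## A Deterministic Properties of the Price Rule

For a time interval $I$, let $V_I=\sum_{t\in I}|\beta_{t+1}-\beta_t|_1$, and let $V=V_{[1,T]}$. Write $J_{t,k}$ and $o_{t,k}$ for the counter and the overflow of arm $k$ at the start of round $t$.

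**Lemma 2.** The following hold on every sample path.

(i) We have $Q_{t,k}=\eta\int_0^{\beta_{t,k}}J_{t,k}+o_{t,k}$, and $z_{t,k}>0$ only if $\beta_{t+1,k}=0$. With $o_{\max}=\max_{k,\,t\le T+1}o_{t,k}$,

$$S_T\le\eta V+o_{\max},\qquad o_{\max}\le1+\#\{t\le T:|\beta_t|_\infty=A\}.$$

(ii) We have $-\sum_{t\le T}\beta_t\cdot y_t\le V$. For any $a_1,\dots,a_T\in[0,A]^K$,

$$\sum_{t\le T}(a_t-\beta_t)\cdot y_t\le3V+S_T\sum_{t<T}|a_{t+1}-a_t|_1.$$

(iii) Let $\omega_1,\dots,\omega_K$ be positive quasi-convex functions on $[0,A]$, and let $\bar\omega_t=\max_k\omega_k(\beta_{t,k})$. For every interval $I$,

$$V_I^2\le\frac8\eta\Big(\sum_k\int_0^A\frac{ds}{\omega_k(s)}\Big)\sum_{t\in I}\max(\bar\omega_t,\bar\omega_{t+1}).$$

*Proof.* (i) By induction, $J\ge1$ on $(0,b]$, and $o>0$ only if $b=A$. An update changes $\eta\int_0^bJ+o$ by exactly $y$, unless this would make it negative. In that case both $b$ and $o$ become zero. This is the recursion defining $Q$, and the discarded amount is $z$.

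The integral $\int_0^AJ_{t,k}$ is the total upward movement of price $k$ so far, so it is at most $V$. Finally, $o_{t+1,k}\le1$ if $\beta_{t,k}<A$, and $o_{t+1,k}\le o_{t,k}+1$ otherwise.

(ii) Fix an arm and drop its index. Define

$$\Psi_t=\eta\int_0^{\beta_t}sJ_t(s)\,ds+Ao_t\ \ge0.$$

The update splits $y_t$ into pieces of the same sign, each handled at a level between $\beta_t$ and $\beta_{t+1}$. Here overflow is handled at level $A$ and discarded surplus at level $0$. The increment $\Psi_{t+1}-\Psi_t$ is the total of these pieces weighted by their levels. Hence

$$|\Psi_{t+1}-\Psi_t-\beta_ty_t|\le|y_t|\,|\beta_{t+1}-\beta_t|\le|\beta_{t+1}-\beta_t|.$$

Let $V^{(k)}$ be the total movement of this arm's price. Summing over $t$ gives $-\sum_t\beta_ty_t\le V^{(k)}-\Psi_{T+1}$, and summing over arms proves the first claim.

Next, $a_t\ge0$ and $y_t\le Q_{t+1}-Q_t$. Summation by parts therefore gives

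$$\sum_ta_ty_t\le AQ_{T+1}+S_T\sum_{t<T}|a_{t+1}-a_t|.$$

By (i), $AQ_{T+1}-\Psi_{T+1}\le A\eta V^{(k)}\le2V^{(k)}$. Adding these bounds and summing over arms proves the second claim.

(iii) Let $N_k(s)$ be the number of times that price $k$ crosses level $s$ during $I$, ignoring the finitely many levels at which it stops. Then $V_I=\sum_k\int N_k$.

The crossings of a level alternate in direction, starting upward. The $n$-th crossing therefore uses $\eta\lceil n/2\rceil$ units of input per unit length. The $n$-th crossing within $I$ uses at least as much, so all the crossings within $I$ together use at least $\eta N_k(s)^2/4$ per unit length.

In round $t$, arm $k$ uses at most $|y_{t,k}|$ units of input. By quasi-convexity, $\omega_k\le\max(\bar\omega_t,\bar\omega_{t+1})$ at every level crossed in that round. Since $|y_t|_1\le2$,

$$\frac\eta4\sum_k\int_0^AN_k^2\,\omega_k\ \le\ 2\sum_{t\in I}\max(\bar\omega_t,\bar\omega_{t+1}).$$

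The claim follows from the Cauchy–Schwarz inequality

$$V_I^2\le\Big(\sum_k\int N_k^2\,\omega_k\Big)\Big(\sum_k\int\frac1{\omega_k}\Big).\qquad∎$$

## B Proof of Theorem 1

Let $h_t=\min(1,d(\beta_t))$ and $H=\sum_{t\le T}h_t$. Set $e_t=e(\beta_t,w_t)$ when the base learner acts, and $e_t=0$ when the guard plays $w^\circ$.

**Step 1: price movement bounds regret and dual error.** In every round,

$$f^\star-f(w_t)+h_t\le e_t+\beta_t\cdot x_t.\tag{3}$$

When the base learner acts, this follows from (1). When the guard acts, the left side is at most $2$, while $\beta_t\cdot x_t\ge\gamma A=2$.

Sum (3), take expectations, and use the first claim of Lemma 2(ii):

$$\mathrm{Reg}_T+\mathbb EH\le\mathcal E_T+\mathbb EV.\tag{4}$$

Since $f^\star-f(w_t)\ge\alpha\cdot x_t$, inequality (3) also gives $h_t\le e_t+(\beta_t-\alpha)\cdot x_t$. Lemma 2(ii) with $a_t=\alpha$ then yields

$$\mathbb EH\le\mathcal E_T+3\,\mathbb EV.\tag{5}$$

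**Step 2: dual error bounds price movement.** Fix $p\in(0,1]$ and define

$$d_k(s)=\min\{d(\beta):\beta\ge0,\ \beta_k=s\},\qquad\omega_k=\max\big(p,\min(1,d_k)\big).$$

The function $d_k$ is convex, so $\omega_k$ is quasi-convex. Also, $\bar\omega_t\le p+h_t$. For $p\le\varepsilon<1$, the set $\{\omega_k\le\varepsilon\}$ is a coordinate projection of $\{d\le\varepsilon\}$, so its length is at most $\rho(\varepsilon)$. Therefore

$$\int_0^A\frac{ds}{\omega_k(s)}=\int_p^\infty\frac{\big|\{s\in[0,A]:\omega_k(s)\le\varepsilon\}\big|}{\varepsilon^2}\,d\varepsilon\le B(p)+A.$$

With $G=8K(B(p)+A)/\eta$, Lemma 2(iii) gives

$$V^2\le G\,(Tp+1+2H).\tag{6}$$

**Step 3: conclusion.** By (6), $V\le H+(Tp+1+G)/2$. Substituting into (4) gives

$$\mathrm{Reg}_T\le\mathcal E_T+(Tp+1+G)/2.$$

Optimizing over $p$ and using $\Gamma_T(\eta)\ge1$ proves the regret bound.

Inequality (6) also gives $V\le(Tp+1+2H)/12+3G$. Together with (5), this implies

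$$\mathbb EV\le\tfrac13\mathcal E_T+\tfrac16(Tp+1)+6G,\qquad\mathbb EH\le2\mathcal E_T+\tfrac12(Tp+1)+18G.$$

Hence both $\mathbb EV$ and $\mathbb EH$ are at most $C(\mathcal E_T+\Gamma_T(\eta))$. If $|\beta_t|_\infty=A$, then $h_t=1$ by Lemma 1. Lemma 2(i) therefore gives $S_T\le\eta V+1+H$, which proves the first shortfall bound.

For the guarded version, it remains to bound $o_{\max}$. If $\beta_{t,k}<A$, then $o_{t+1,k}\le1$. Otherwise $o_{t+1,k}=(o_{t,k}+y_{t,k})_+$ and $\mathbb E_ty_{t,k}\le-\gamma$, so Hoeffding's lemma gives $\mathbb E_t\exp(\gamma y_{t,k})\le1$. In both cases,

$$\mathbb E_t\exp(\gamma o_{t+1,k})\le\exp(\gamma o_{t,k})+3.$$

Thus $\mathbb E\exp(\gamma o_{t,k})\le3t$, and Jensen's inequality gives $\mathbb Eo_{\max}\le\gamma^{-1}\log(3K(T+1)^2)$. Lemma 2(i) completes the proof. ∎

## C Proof of Theorem 2

The idea is to compare the prices with the optimal prices of a nearby model, for which lazy UCB makes only $O(\log T)$ mistakes. In this section, $C$ denotes instance-dependent constants.

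**Step 1: stability of the basis.** Primes denote quantities computed for means $\mu'$. By non-degeneracy, there are $\delta_0,u>0$ such that the same basis is optimal for means $\mu'$ and thresholds $\lambda+s$, whenever $\|\mu'-\mu\|_\infty\le\delta_0$ and $|s|_\infty\le u$. The prices $\alpha'$ of this basis do not depend on $s$ and are Lipschitz in $\mu'$.

The optimal allocation for thresholds $\lambda+s$ has value $f'^\star-\alpha'\cdot s$. Using it in the definition of $D'$ gives $d'(\beta)\ge(\beta-\alpha')\cdot s$ for all $\beta\ge0$. Optimizing over $s$,

$$d'(\beta)\ge u|\beta-\alpha'|_1.\tag{7}$$

The quantity $\Lambda'(w)$ is the average, under $P$ and $w$, of the gaps

$$\max_j(1+\alpha'_j)\mu'_j(c)-(1+\alpha'_k)\mu'_k(c).$$

These gaps vanish on basic pairs. On the other pairs they are positive and continuous in $\mu'$. After decreasing $\delta_0$, we may therefore assume that

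$$\Lambda'(w)\ge\tfrac12\Lambda(w)\ \text{ for all }w,\qquad\tfrac12\alpha_k\le\alpha'_k\le A-\tfrac12\ \text{ for all }k.\tag{8}$$

**Step 2: the comparison model.** Fix $\delta\le\min(\delta_0,u/2)$, and call a pair *settled* once $2\sqrt{\ell/\bar n}\le\delta$. On settled pairs, let $\mu^t$ be $U_t$ clipped to $[\mu,\mu+2\sqrt{\ell/\bar n}]$. On the other pairs, let $\mu^t=\mu$. Let $\alpha_t$ be the optimal prices for $\mu^t$. Both $\mu^t$ and $\alpha_t$ are determined before round $t$, and $\|\mu^t-\mu\|_\infty\le\delta$.

The clipping widths shrink by a factor $\sqrt2$ at each update, so each entry of $\mu^t$ has total variation at most $5\delta$. We can thus choose $\delta$, independently of $T$, so that on every sample path

$$\sum_t|\alpha_{t+1}-\alpha_t|_1\le u/8.\tag{9}$$

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every sampled pair satisfies $\mu\le U_t\le\mu+2\sqrt{\ell/\bar n}$ at all times. On this event $U_t\ge\mu^t$, with equality on settled pairs. Whenever the learner plays a settled pair, it then maximizes $(1+\beta_{t,k})\mu^t_k(c_t)$ exactly.

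Each pair is played at most $8\ell/\delta^2+1$ times before it settles. Let $e'_t$ denote $e(\beta_t,w_t)$ computed in the model $\mu^t$. It follows that $\mathbb E\sum_te'_t\le C\log T$.

**Step 3: distance to the comparison prices.** Apply (1) in the model $\mu^t$, and use (7) and (8). Replacing the revenue vector of that model by the true one changes each coordinate by at most $\delta\le u/2$. Hence

$$(\beta_t-\alpha_t)\cdot x_t\ge\tfrac12\Lambda_t+\tfrac u2|\beta_t-\alpha_t|_1-e'_t.$$

Let $H'=\sum_{t\le T}|\beta_t-\alpha_t|_1$. Summing, and using Lemma 2(ii) with (9), gives

$$\tfrac12\mathbb E\sum_t\Lambda_t+\tfrac u2\mathbb EH'\le C\log T+3\mathbb EV+\tfrac u8\mathbb ES_T.$$

By Lemma 2(i) and (8),

$$S_T\le V+1+2H'.\tag{10}$$

Substituting (10) and absorbing the term in $H'$, we obtain

$$\mathbb E\sum_t\Lambda_t+\mathbb EH'\le C(\log T+\mathbb EV).\tag{11}$$

**Step 4: price movement.** The horizon splits into at most $m=O(\log T)$ intervals on which $\alpha_t$ is constant. On such an interval $I$, apply Lemma 2(iii) with

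$$\omega_k(s)=\frac1T+\min(1,|s-\alpha_{t,k}|).$$

Since $\int_0^A1/\omega_k\le A+2\log(1+T)$, we get $V_I^2\le C(1+H'_I)\log T$, where $H'_I$ is the contribution of $I$ to $H'$. Summing over the intervals and using Cauchy–Schwarz,

$$V\le C\sqrt{m(m+H')\log T}.$$

By Jensen's inequality, $\mathbb EV\le C\log T\sqrt{\log T+\mathbb EH'}$. Combined with (11), this shows that $\mathbb EH'$, $\mathbb EV$ and $\mathbb E\sum_t\Lambda_t$ are all $O(\log^2T)$. The shortfall bound follows from (10).

**Step 5: regret.** By (1) and the identity $\sum_ty_t=Q_{T+1}-\sum_tz_t$, every policy satisfies

$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(\Lambda_t+\alpha\cdot z_t)-\alpha\cdot\mathbb EQ_{T+1}.\tag{12}$$

Here $z_{t,k}\le1$, and $z_{t,k}>0$ forces $\beta_{t+1,k}=0$. By (8), $\alpha\cdot z_t\le2|\beta_{t+1}-\alpha_{t+1}|_1$ for $t<T$. Thus $\sum_t\alpha\cdot z_t\le2H'+|\alpha|_1$, and (12) gives $\mathrm{Reg}_T\le C\log^2T$. ∎

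## D Lower Bounds

Fix a policy. Write $\bar S=\mathbb ES_T$ and $\Delta_t=Q_{t+1}-Q_t$. Note that $\Delta_t\ge y_t$ and $|\Delta_t|_1\le2$.

### D.1 Proof of Theorem 3

**Step 1: the logarithmic bound.** Let $n=\lfloor\log T/(2\log(1/\zeta))\rfloor$, and split time into $\lfloor T/n\rfloor$ blocks of length $n$. Given the past, each block has only zero rewards with probability at least $\zeta^n\ge T^{-1/2}$. For large $T$, some block has only zero rewards with probability at least $1/2$. Hence

$$\bar S\ge\lambda_{\min}n/2\ge c\log T.$$

This holds for every policy. We take $T_0$ large enough that $\bar S\ge1$, which also gives $p\ge1/T$.

Let $\tau$ be the first $t\le T$ with $|Q_{t+1}|_\infty>2\bar S$, and let $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$. By Markov's inequality and $|\Delta_t|_\infty\le1$,

$$\mathbb E\tau\ge T/2,\qquad|Q_t|_\infty\le3\bar S\ \text{ for }t\le\tau+1.\tag{13}$$

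**Step 2: controlling the backlog costs regret.** Let $\kappa_t=\Lambda_t+\alpha\cdot\mathbb E_tz_t\ge0$. By (12),

$$\mathbb E\sum_{t\le T}\kappa_t\le\mathrm{Reg}_T+|\alpha|_1\bar S\le2Tp/\gamma.\tag{14}$$

We have $\mathbb E_t\Delta_t=-x_t+\mathbb E_tz_t$. For every $\beta\ge0$, identity (1) and $\beta\cdot z_t\ge0$ therefore give

$$(\beta-\alpha)\cdot\mathbb E_t\Delta_t\ge-d(\beta)-\kappa_t.\tag{15}$$

Fix $\varepsilon\in[p,1]$. Choose $\beta\ge0$ with $d(\beta)\le\varepsilon$ and $R:=|\beta-\alpha|_\infty\ge\rho(\varepsilon)/2$. By Lemma 1, $0<R\le2/\gamma$. Let $k$ be a coordinate with $|\beta_k-\alpha_k|=R$. Define the constants

$$\sigma^2=\min\Big(\zeta,\frac{\lambda_{\min}}4\Big)\frac{\lambda_{\min}^2}{256},\qquad C_1=\frac{18}{\lambda_{\min}\sigma^2},$$

$$u_0=\min\Big(\frac{\lambda_{\min}}8,\frac1{3C_1}\Big),\qquad C_2=\frac8\gamma\exp(10KC_1+1),$$

and set

$$u=\max\Big(\frac1{\bar S},\frac{C_2\varepsilon}R\Big).$$

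Increase $T_0$ so that $1/\bar S\le u_0$. If $u>u_0$, then $\rho(\varepsilon)/\varepsilon\le2C_2/u_0$. Since $\varepsilon/p\le T$, the bound (2) for this $\varepsilon$ then follows from Step 1. From now on, assume $u\le u_0$.

**Step 3: an exponential drift inequality.** Put

$$v=\frac{\beta-\alpha}R+\frac{4u}{\lambda_k}\mathbf e_k,\qquad\theta=C_1u.$$

Then $|v_k|\ge1/2$, $|v|_\infty\le3/2$ and $|\theta v\cdot\Delta_t|\le1$. The second term of $v$ handles rounds in which the policy suppresses the noise by rarely playing arm $k$. By (15) and $\varepsilon/R\le u$,

$$v\cdot\mathbb E_t\Delta_t\ge-u-\frac{\kappa_t}R+\frac{4u}{\lambda_k}\big(\lambda_k-g_k(w_t)\big).$$

We distinguish two cases.

*Case 1: $g_k(w_t)\le\lambda_k/2$.* Then $v\cdot\mathbb E_t\Delta_t\ge u-\kappa_t/R$.

*Case 2: $g_k(w_t)>\lambda_k/2$.* Then $v\cdot\mathbb E_t\Delta_t\ge-5u/\lambda_k-\kappa_t/R$. Consider two events.

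- The event $Y_t=0$ has conditional probability at least $\zeta$. On it, $\Delta_t=\lambda$.
- The event $Y_{t,k}\ge\lambda_k/4$ has conditional probability at least $\lambda_k/4$. On it, $\Delta_{t,k}\le3\lambda_k/4$ and $\Delta_{t,j}=\lambda_j$ for $j\ne k$. Hence $|v\cdot\Delta_t-v\cdot\lambda|\ge\lambda_k/8$.

Thus $|v\cdot\Delta_t|\ge\lambda_k/16$ throughout at least one of these events, and $\mathbb E_t(v\cdot\Delta_t)^2\ge\sigma^2$.

Now use $\exp(s)\ge1+s+s^2/3$ for $|s|\le1$, together with $\theta\sigma^2/3=6u/\lambda_{\min}$. In both cases,

$$\mathbb E_t\exp(\theta v\cdot\Delta_t)\ge1+\theta\Big(u-\frac{\kappa_t}R\Big).\tag{16}$$

**Step 4: summation.** Let $F_t=\exp(\theta v\cdot Q_t)$ and $M=\exp(5K\theta\bar S)$. By (13), $1/M\le F_t\le M$ for $t\le\tau+1$. Multiply (16) by $F_t$, sum up to $\tau$, and use (13) and (14):

$$M\ge\mathbb E[F_{\tau+1}-F_1]\ge\theta\Big(\frac{uT}{2M}-\frac{2MTp}{\gamma R}\Big).$$

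We have $1/\theta\le1/u\le\bar S\le Tp\le2Tp/(\gamma R)$. Rearranging therefore gives

$$M^2\ge\frac{\gamma uR}{8p}\ge\frac{\gamma C_2\varepsilon}{8p}.$$

Taking logarithms,

$$10KC_1\,u\bar S\ \ge\ 10KC_1+1+\log(\varepsilon/p).$$

In particular $u\bar S>1$, so $u=C_2\varepsilon/R$. Consequently,

$$\bar S\ge\frac{\rho(\varepsilon)}{20KC_1C_2\,\varepsilon}\Big(1+\log\frac\varepsilon p\Big),$$

which proves (2).

Finally, integrating (2) gives

$$B(p)\le\frac{\bar S}c\int_p^1\frac{d\varepsilon}{\varepsilon\,(1+\log(\varepsilon/p))}=\frac{\bar S}c\log\Big(1+\log\frac1p\Big).$$

Since $p\ge1/T$, the last claim of the theorem follows after decreasing $c$. ∎

### D.2 Proof of Theorem 4

Choose $k$ with $\alpha_k>0$. We have $\mathbb E_t\Delta_{t,k}\ge-x_{t,k}$, and $\Delta_{t,k}=\lambda_k$ with conditional probability at least $\zeta$. Therefore

$$\mathbb E_t[Q_{t+1,k}^2-Q_{t,k}^2]\ge\zeta\lambda_k^2-2Q_{t,k}(x_{t,k})_+.$$

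Summing up to $\tau$ and using (13),

$$9\bar S^2\ge\tfrac12\zeta\lambda_k^2T-6\bar S\ \mathbb E\sum_{t\le T}(x_{t,k})_+.$$

By (1), $\alpha\cdot x_t\le f^\star-f(w_t)$. It follows that

$$\alpha_k\sum_t(x_{t,k})_+\le\mathcal R_T+|\alpha|_\infty\mathcal V_T.$$

Combining the last two inequalities proves the theorem. ∎

## E Proof of Proposition 1

Let

$$\hat e_t=\max_k(1+\beta_{t,k})\mu_k(c_t)-(1+\beta_{t,k_t})\mu_{k_t}(c_t),$$

so that $\mathbb E_t\hat e_t=e(\beta_t,w_t)$.

(i) When $U_t\ge\mu$, the choice of $k_t$ gives $\hat e_t\le(1+A)(U_{t,k_t}(c_t)-\mu_{k_t}(c_t))$. The failure event has probability at most $1/T$, and $\hat e_t\le1+A$ always. Hence

$$\mathbb E\sum_t\hat e_t^2\le(1+A)^2(\mathcal D+1),$$

and Cauchy–Schwarz gives the claim.

(ii) For every $s>0$, we have $\hat e_t\le s\mathbf 1\{0<\hat e_t\le s\}+\hat e_t^2/s$. The prices are fixed before the context is drawn, so the margin condition gives

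$$\mathcal E_T\le C_0Ts^2+(1+A)^2(\mathcal D+1)/s.$$

Take $s=(\mathcal D/T)^{1/3}$.

(iii) We use two facts from [18].

- For vectors $\hat m,m\in[0,1]^K$, inverse gap weighting of $\hat m$ with parameter $\xi>0$ produces a distribution $\pi$ with
$$\max_km_k-\pi\cdot m\le\frac{2K}\xi+\frac\xi4\sum_k\pi_k(\hat m_k-m_k)^2.$$
- For a finite class containing $\mu$, online aggregation produces predictions $\hat\mu_t$ whose expected total squared error on the played pairs is $O(\log(2|\mathcal F|))$, however the arms are chosen.

Apply the first fact with $m_k=(1+\beta_{t,k})\mu_k(c_t)/(1+A)$, and with $\hat m$ defined in the same way from $\hat\mu_t$. The weights are at most one, so they do not increase the squared error. Thus

$$\mathcal E_T\le(1+A)\Big(\frac{2KT}\xi+O\big(\xi\log(2|\mathcal F|)\big)\Big).$$

Optimizing over $\xi$ completes the proof. ∎
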